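\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Asymptotic Normality of the Posterior Distribution in Hidden Markov Models with a Growing Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
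\maketitle

\begin{abstract}
We prove a Bernstein--von Mises theorem for hidden Markov models whose number of states $S$ may grow with the sample size $n$. Both the transition matrix and the emission parameters are unknown. Under uniform mixing, smoothness and identifiability conditions, the expected total variation distance between the posterior and its normal approximation is $O(S^2/\sqrt n)$. When $S$ is large and this ratio is small, no normal distribution achieves a smaller order. The proof rests on a testing condition whose constants do not depend on $S$.
\end{abstract}

\section{Introduction}

A hidden Markov model (HMM) with $S$ states has about $S^2$ parameters, so a moderate number of states already gives a high-dimensional posterior. We determine how long the observed sequence must be for this posterior to be close to normal. Our main result bounds the error of the normal approximation by a multiple of $S^2/\sqrt n$ and shows that this order is exact. In particular, the Bernstein--von Mises theorem holds if $S=o(n^{1/4})$, and this condition cannot be relaxed to $S=O(n^{1/4})$.

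The likelihood theory of HMMs has been developed for a fixed model. Asymptotic normality of the maximum likelihood estimator is proved in \cite{BRR98,DMR04}, and a Laplace approximation of the marginal likelihood in general HMMs is given in \cite{FP}. Posterior contraction rates are known for overfitted HMMs \cite{GR14} and for nonparametric emissions \cite{Vernet}. Moss and Rousseau \cite{MR} prove a semiparametric Bernstein--von Mises theorem for a transition matrix of fixed size. For independent data, posterior normality in growing dimension $d$ is studied in \cite{Ghosal,BG,PS}, and Katsevich \cite{Kat1} reached the condition $d^2=o(n)$ in generalized linear and multinomial models. We know of no earlier Bernstein--von Mises theorem for an HMM with a growing state space.

The closest results are those of de Gunst and Shcherbakova \cite{dGS} and of Wang and Srivastava \cite{WS}. Both treat a fixed $S$ and give no rate for the normal approximation. The second paper derives the testing condition of \cite{GGV} from a transportation inequality, and obtains posterior normality by assuming local asymptotic normality as well. It requires a compact parameter space and Lipschitz bounds on the filter at every parameter. We follow the same route from tests to normality, but we control the dependence on $S$ throughout. Our parameter space contains all stochastic matrices and need not be compact, and we prove the local expansion instead of assuming it. In exchange we ask for four derivatives of the emission density near the true values and for quantitative identifiability.

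The proof has three parts. First, we build tests from the empirical moments of pairs of observations, as in \cite{GR14}. Comparing these moments with the random occupation measure of the hidden chain gives error exponents with constants free of $S$. Second, we write the derivatives of the log likelihood as conditional cumulants, as in \cite{BRR02}. We show that each row sum of a derivative tensor is at most a constant times the expected number of visits to the corresponding state or transition. A logarithmic Sobolev argument, which was used for Laplace approximations in \cite{KGB,Kat1}, then gives the upper bound. Third, we show that the third derivative remains large although the states are hidden. This gives the lower bound. The role of the cubic term as the leading error of a Laplace approximation is analyzed in \cite{Kat2}.

Section \ref{sec:setup} describes the model and collects the tools. Section \ref{sec:main} states the assumptions and results, including an application to Gaussian emissions. The proofs are in Section \ref{sec:proofs}.

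\section{Setup and Background}\label{sec:setup}

Let $S,n\ge2$. The hidden chain $(X_t)$ takes values in $\mathcal X=\{1,\dots,S\}$, starts from the uniform distribution, and has transition matrix $Q=(q_{ab})$. Given the chain, the observations $Y_t\in\mathcal Y$ are independent, and $Y_t$ has law $G_{\gamma_a}$ when $X_t=a$. Here $\gamma_a\in\Gamma\subseteq\RR^p$, and $G_{\gamma_a}$ has a jointly measurable density $g_{\gamma_a}(y)$ with respect to a $\sigma$-finite measure $\mu$. We write $Gf=\int f\,dG$. The log likelihood of $Y_1^n=(Y_1,\dots,Y_n)$ is
\begin{equation}\label{eq:lik}
l_n(\theta)=\log\sum_{x\in\mathcal X^n}\frac1S\prod_{t=2}^nq_{x_{t-1}x_t}\prod_{t=1}^ng_{\gamma_{x_t}}(Y_t).
\end{equation}

The symbol $\|\cdot\|$ denotes the Euclidean norm of the entries of a vector, matrix or tensor. With $\gamma=(\gamma_1,\dots,\gamma_S)$, we take $\theta=(Q,S^{-1/2}\gamma)$ as the parameter. This scaling makes all standard errors of order $n^{-1/2}$. The true value is $\theta_0=(Q^0,S^{-1/2}\gamma^0)$, so that
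\[
\|\theta-\theta_0\|^2=\sum_{a,b}(q_{ab}-q^0_{ab})^2+\frac1S\sum_a\|\gamma_a-\gamma_a^0\|^2 .
\]
Differences of parameters lie in the subspace $V\subset\RR^{S^2+Sp}$ on which the matrix part has zero row sums. Its dimension is $d=S(S-1)+Sp$. We write $\PP_0$ and $\EE_0$ for probability and expectation under $\theta_0$. The Fisher information per observation is the operator $I_n=n^{-1}\Cov_0\{\nabla l_n(\theta_0)\}$ on $V$.

The likelihood is invariant under permutations of the states. We therefore label the states so that $\sum_a\|\gamma_a-\gamma_a^0\|^2$ is minimal among all permutations, and let $\Theta$ be the set of parameters labelled in this way. There is no other restriction on $Q$ or on $\gamma\in\Gamma^S$. The posterior distribution of the relabelled parameter is denoted by $\Pi(\cdot\mid Y_1^n)$.

The next lemma is a form of the usual forgetting property of HMMs; compare \cite{DMR04,BRR02}. We include a proof because the constants must not depend on $S$.

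\begin{lemma}\label{lem:mix}
Let $\rho_1,\dots,\rho_n$ be positive probability vectors on $\mathcal X$, and let $P^*=\bigotimes_t\rho_t$, with expectation $E^*$. Let $P$ be the probability measure proportional to $\prod_{t\ge2}k(x_{t-1},x_t)P^*(x)$, where $A^{-1}\le k\le A$. There are $C<\infty$ and $\beta\in(0,1)$, depending only on $A$, such that the following hold under $P$.
\begin{enumerate}[label=(\alph*)]
\item The law of any $j$ coordinates has density between $C^{-j}$ and $C^j$ with respect to their law under $P^*$.
\item For $t<t'$, the ratio $P(X_t=a,X_{t'}=b)/\{P(X_t=a)P(X_{t'}=b)\}$ has logarithm at most $C\beta^{t'-t}$ in absolute value.
\item If $j\le4$ and $f_l$ is a function of $(X_{t_l-1},X_{t_l})$ for $l\le j$, with $X_0$ omitted, then the joint cumulant satisfies
\[
|\cum(f_1,\dots,f_j)|\le C\beta^{\max_lt_l-\min_lt_l}\sum_{\mathcal P}\prod_{B\in\mathcal P}E^*\prod_{l\in B}|f_l|,
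\]
where $\mathcal P$ runs over the partitions of $\{1,\dots,j\}$.
\end{enumerate}
\end{lemma}

We also use three known facts. Their constants do not depend on the dimension.

\begin{theorem}\label{thm:facts}
\begin{enumerate}[label=(\alph*)]
\item \cite{BL} Let $P$ have density $e^U$ on a convex set, where $D^2U\preceq-\lambda\,\Id$ and $\lambda>0$. For smooth $f$ and probability measures $P'$ with smooth positive density,
\[
\Var_Pf\le\frac1\lambda E_P\|\nabla f\|^2,\qquad
\KL(P'\mid P)\le\frac1{2\lambda}E_{P'}\Big\|\nabla\log\frac{dP'}{dP}\Big\|^2 .
\]
\item \cite[Chapters 5 and 6]{Janson} There is a universal $c>0$ such that $E|f|\ge c(Ef^2)^{1/2}$ for every polynomial $f$ of degree at most three in a normal vector.
\item \cite{DMRe,AAL} For nondegenerate normal laws $\cN_i=\cN(\mu_i,\Sigma_i)$, put
\[
D=\|\Sigma_1^{-1/2}(\mu_1-\mu_2)\|+\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-\Id\|.
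\]
There are universal $c,C$ such that $\|\cN_1-\cN_2\|_\TV\le CD$, and $D\le C\|\cN_1-\cN_2\|_\TV$ whenever $\|\cN_1-\cN_2\|_\TV\le c$. In the latter case the explicit formula for the divergence gives $\KL(\cN_1\mid\cN_2)\le C\|\cN_1-\cN_2\|_\TV^2$.
\end{enumerate}
\end{theorem}

\section{Main results}\label{sec:main}

Fix $\kappa\ge1$, $r\in(0,1]$, $\alpha>0$, and numbers $c_s\in(0,1]$ for $0<s\le r$. Let $B_a$ be the closed ball of radius $r$ around $\gamma_a^0$, and put $g_+=\sum_ag_{\gamma_a^0}$. Let $\pi$ be the stationary distribution of $Q^0$, and put $F_0=\sum_a\pi_aG_{\gamma_a^0}$. Our assumptions are as follows.

\begin{enumerate}[label=$(A_{\arabic*})$]
\item\label{a1} $\kappa^{-1}\le Sq^0_{ab}\le\kappa$ for all $a,b$.

\item\label{a2} The balls $B_a$ are disjoint subsets of $\Gamma$. On each of them, $z\mapsto g_z(y)$ is positive and four times continuously differentiable. Define
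\[
H_a(y)=1+\max_{1\le j\le4}\sup_{z\in B_a}\|D_z^j\log g_z(y)\|,\qquad
w_a(y)=\frac{H_a(y)^4\sup_{z\in B_a}g_z(y)}{\sum_b\inf_{z\in B_b}g_z(y)},
\]
and $W=\sum_aw_a\ge1$. Then $\int w_aW^{20}g_+\,d\mu\le\kappa$ for every $a$.

\item\label{a3} For all $x_a\in\RR$ and $v_a\in\RR^p$,
\[
\int\Big\{\sum_a\big(x_ag_{\gamma_a^0}+v_a^\top\nabla g_{\gamma_a^0}\big)\Big\}^2\frac{d\mu}{g_+}\ge\frac1\kappa\sum_a(x_a^2+\|v_a\|^2).
\]

\item\label{a4} For each $s\in(0,r]$ there is a family $\mathcal C_s$ of at most $S/c_s$ measurable functions $\chi:\mathcal Y\to[-1,1]$ with $F_0\chi\ge c_s/S$ and $F_0\chi^2\le1/S$. Whenever $\gamma\in\Gamma^S$ satisfies $\min_b\|\gamma_b-\gamma_a^0\|\ge s$ for some $a$, there is $\chi\in\mathcal C_s$ with $\max_bG_{\gamma_b}\chi\le0$.

\item\label{a5} Under the prior, before relabelling, the rows of $Q$ and the $\gamma_a$ are independent. Each row is Dirichlet$(\alpha,\dots,\alpha)$, and each $\gamma_a$ has Lebesgue density $\omega$. For every $a$ we have $\omega(\gamma_a^0)\ge e^{-\kappa S}$, and $\log\omega$ has continuous first and second derivatives bounded by $\kappa$ on $B_a$.
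\end{enumerate}

From now on, \emph{constants} depend only on $p,\kappa,r,\alpha$ and $(c_s)$. The results hold for finite $n$ and $S$, so the model, the prior and $\theta_0$ may all change with $n$.

Assumption \ref{a1} is the strong mixing condition of \cite{DMR04}, imposed only at the true parameter. Assumption \ref{a2} limits the overlap of each state with the others. Assumption \ref{a3} bounds the information in the marginal mixture from below, and \ref{a4} says that the absence of a true state can be detected. For fixed $S$, \ref{a1} says that $Q^0$ is positive, and \ref{a3} says that the true densities and their first derivatives are linearly independent. For fixed $S$, \ref{a4} holds if $\Gamma$ is compact, $z\mapsto g_z$ is continuous in $L^1$, and finite mixtures are identifiable. To see this, separate $F_0$ strictly from the convex hull of $G_{\gamma_1},\dots,G_{\gamma_S}$ and take a finite subcover. Assumption \ref{a1} excludes sparse transition matrices, and \ref{a3} excludes unrestricted multinomial emissions.

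Put $\Psi(u)=\min\{u^2,\,u/S,\,1/S\}$.

\begin{theorem}[Testing condition]\label{thm:test}
Under \ref{a1}--\ref{a4}, there are constants $C_0,K>0$ with the following property. For every $\epsilon$ with $C_0S/\sqrt n\le\epsilon\le1/S$, there is a test $\phi_n$ such that
\[
\EE_0\phi_n\le e^{-Kn\epsilon^2},\qquad
\EE_\theta(1-\phi_n)\le e^{-Kn\Psi(\|\theta-\theta_0\|)}\le e^{-Kn\epsilon^2}
\]
for all $\theta\in\Theta$ with $\|\theta-\theta_0\|\ge\epsilon$.
\end{theorem}

For fixed $S$ and $\epsilon=j\epsilon_n$, this is the conclusion of \cite[Theorem 3.1]{WS}. Here the same $K$ works for every $S$. It yields the contraction rate $\sqrt{d/n}$, with no logarithmic factor.

\begin{corollary}[Posterior convergence]\label{cor:rate}
Under \ref{a1}--\ref{a5}, there is a constant $C$ such that, for all $M>0$,
\[
\EE_0\,\Pi\big(\|\theta-\theta_0\|>MS/\sqrt n\mid Y_1^n\big)\le C\big(M^{-2}+S^4/n\big).
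\]
\end{corollary}

\begin{theorem}[Bernstein--von Mises theorem]\label{thm:bvm}
Under \ref{a1}--\ref{a5}, there are constants $\lambda,r_0,C>0$ such that $\lambda\,\Id\preceq I_n\preceq C\,\Id$ and the following holds. If $\hat\theta_n$ maximizes $l_n$ over $\{\theta\in\Theta:\|\theta-\theta_0\|\le r_0/S\}$, then
\begin{equation}\label{eq:bvm}
\EE_0\big\|\Pi(\cdot\mid Y_1^n)-\cN\big(\hat\theta_n,(nI_n)^{-1}\big)\big\|_\TV\le C\frac{S^2}{\sqrt n}.
\end{equation}
If $\hat\theta_n$ is replaced by $\theta_0+(nI_n)^{-1}\nabla l_n(\theta_0)$, the bound holds with $CS^3/\sqrt n$ on the right.
\end{theorem}

The proof shows that, with probability at least $1-CS^4/n$, the point $\hat\theta_n$ is the unique root of the likelihood equation in this ball. The second centering is the one used in \cite[Corollary 3.3]{WS}. For fixed $S$, both centerings give the rate $n^{-1/2}$. Our next result shows that the order in \eqref{eq:bvm} cannot be improved by any choice of mean and covariance. It applies to every model that satisfies the assumptions.

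\begin{theorem}[Sharpness]\label{thm:lower}
Under \ref{a1}--\ref{a5}, there are constants $S_0,\delta_0,c>0$ such that, if $S\ge S_0$ and $S^2/\sqrt n\le\delta_0$, then
\[
\EE_0\inf_{\cN}\|\Pi(\cdot\mid Y_1^n)-\cN\|_\TV\ge c\frac{S^2}{\sqrt n},
\]
where the infimum is over all normal distributions.
\end{theorem}

Thus the posterior of $\theta$ is asymptotically normal if $S^4/n\to0$, and it is not if $S^4/n$ tends to a sufficiently small positive limit. We make no claim about larger values of $S^4/n$ or about nonlinear reparametrizations. All bounds on expectations under $\PP_0$ remain valid, up to constant factors, if the data come from the stationary chain and \eqref{eq:lik} is still used as the likelihood. Indeed, the two laws of the data have a density ratio in $[\kappa^{-1},\kappa]$.

The assumptions hold uniformly in $S$ for Gaussian emissions.

\begin{proposition}\label{prop:gauss}
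Let $G_z=\cN(z,\Id)$ with $z\in\Gamma=\RR^p$. Suppose that \ref{a1} holds and that $\|\gamma_a^0-\gamma_b^0\|\ge\zeta>0$ for $a\ne b$. Then \ref{a2}--\ref{a4} hold with constants that depend only on $p$, $\zeta$ and the constant in \ref{a1}.
\end{proposition}

The separation $\zeta$ may be any fixed positive number. The emission laws may therefore overlap heavily, and the hidden path need not be recoverable. Assumption \ref{a5} holds, for example, if $\omega$ is the $\cN(0,\sigma^2\Id)$ density and $1+\max_a\|\gamma_a^0\|\le\sigma\le e^S$.

\section{Proofs}\label{sec:proofs}

The constants $C,c>0$ and $\beta\in(0,1)$ may change from line to line. We put
\[
m=n/S^2,\qquad\delta=S^2/\sqrt n=S/\sqrt m,\qquad\bar G=S^{-1}\sum_aG_{\gamma_a^0}.
\]
Note that $S^2\le d\le CS^2$. By \ref{a1}, the entries of $\pi$ and of the law of each $X_t$ under $\PP_0$ lie in $[1/(\kappa S),\kappa/S]$. By \ref{a2}, $\bar G(w_aW^{20})\le\kappa/S$ and $\bar GW^{21}\le\kappa$.

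\subsection*{Proof of Lemma \ref{lem:mix}}

Given the other coordinates, the conditional density in (a) is a normalized product of at most $2j$ factors $k$. This proves (a).

Under $P$ the coordinates form a Markov chain. Its transition probability from $a$ to $b$ is proportional, as a function of $b$, to $k(a,b)$ times a factor that does not involve $a$. Hence any two rows of a transition matrix have ratios in $[A^{-4},A^4]$, and each step contracts total variation by the factor $1-A^{-4}$. Using the contraction up to time $t'-1$ and the ratio bound in the last step gives
\[
|P(X_{t'}=b\mid X_t=a)-P(X_{t'}=b)|\le A^4(1-A^{-4})^{t'-t-1}P(X_{t'}=b).
\]
The ratio in (b) is also at least $A^{-4}$, so (b) follows.

For (c), expand the cumulant as a linear combination of products of moments. Let $g$ be the largest gap between consecutive ordered times $t_l$; it is at least one third of their range. If $g\le1$, apply (a). Otherwise split the variables at this gap. By (b) and the Markov property, the joint law of the two groups has density $1+O(\beta^g)$ with respect to the product of their laws. The cumulant vanishes under that product law. Comparing the two expansions term by term and applying (a) proves (c). \hfill$\square$

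\medskip
The lemma applies to the hidden chain under $\PP_0$, with uniform $\rho_t$ and $k(a,b)=Sq^0_{ab}$. Consequently, under $\PP_0$,
\begin{equation}\label{eq:product}
c\,\bar G^{\otimes j}\le\text{law of }(Y_{t_1},\dots,Y_{t_j})\le C\,\bar G^{\otimes j}\qquad(j\le3,\ t_1<\dots<t_j).
\end{equation}
Summing covariances with part (b) also gives
\begin{equation}\label{eq:var}
\Var_0\sum_{t<n}f(Y_t,Y_{t+1})\le Cn\,\bar G^{\otimes2}f^2 .
\end{equation}

\subsection*{Proof of Theorem \ref{thm:test}}

We first construct bounded moments that determine the parameter, with constants free of $S$.

\begin{lemma}\label{lem:inverse}
There are a constant $s\in(0,r]$ and a map $\psi:\mathcal Y\to\RR^{S(1+p)}$ with $\|\psi\|\le C$ for which the following holds. Suppose that $\max_a\|\gamma_a-\gamma_a^0\|\le s$. Let $M_\gamma$ be the matrix with columns $G_{\gamma_a}\psi$, and put $M_0=M_{\gamma^0}$. Then
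\begin{equation}\label{eq:frame}
\|M_\gamma\|_{\mathrm{op}}\le C,\qquad\sum_aG_{\gamma_a}(\psi\psi^\top)\preceq C\,\Id .
\end{equation}
Let $\nu,\nu^0$ be probability vectors with $\kappa^{-1}\le S\nu_a^0\le\kappa$, and put $P=\diag(\nu)Q$ and $P^0=\diag(\nu^0)Q^0$. Then
\begin{align}
\|\nu-\nu^0\|+S^{-1}\|\gamma-\gamma^0\|&\le C\|M_\gamma\nu-M_0\nu^0\|,\label{eq:inv1}\\
\|P-P^0\|&\le C\|M_\gamma PM_\gamma^\top-M_0P^0M_0^\top\|+CS^{-3/2}\|\gamma-\gamma^0\|.\label{eq:inv2}
\end{align}
If moreover $\min_a\nu_a\ge1/(2\kappa S)$, then
\begin{equation}\label{eq:inv3}
\|Q-Q^0\|\le CS\|P-P^0\|+C\sqrt S\,\|\nu-\nu^0\|.
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi$ have blocks $\psi_a=(g_{\gamma_a^0},\nabla g_{\gamma_a^0})\,1\{W\le L\}/g_+$, and put $\mathcal G=\int\psi\psi^\top g_+\,d\mu$. Before truncation the blocks are bounded by $Cw_a$, so $\|\psi\|\le CL$. The truncation changes $\mathcal G$ by a symmetric matrix whose absolute row sums are at most $C\max_a\int w_aW1\{W>L\}g_+\,d\mu\le C/L$. By \ref{a3}, a large constant $L$ therefore gives $\mathcal G\succeq(2\kappa)^{-1}\Id$.

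The symmetric matrix $\Lambda_{ab}=\int w_aw_bg_+\,d\mu$ has row sums, and hence operator norm, at most $\kappa$. On $B_b$, the function $z\mapsto G_z\psi_a$ and its first two derivatives are bounded by $C\Lambda_{ab}$. This bounds the operator norms of $M_\gamma$ and $\mathcal G$. Since $\sum_ag_{\gamma_a}\le Lg_+$ wherever $\psi\ne0$, we obtain \eqref{eq:frame}.

For arbitrary $x,x^0\in\RR^S$, let $u$ have blocks $u_a=(x_a-x_a^0,\;x_a(\gamma_a-\gamma_a^0))$. Taylor's formula and the bound on $\Lambda$ give
\[
\|M_\gamma x-M_0x^0-\mathcal Gu\|\le Cs\|u\|.
\]
For a small constant $s$ it follows that $\|M_\gamma x-M_0x^0\|\ge c\|u\|$. Taking $(x,x^0)=(\nu,\nu^0)$ proves \eqref{eq:inv1}, because $\nu_a^0\|\gamma_a-\gamma_a^0\|\le\nu_a\|\gamma_a-\gamma_a^0\|+|\nu_a-\nu_a^0|$. Taking $x^0=0$ shows that the singular values of $M_\gamma$ are at least $c$. Hence $\|P-P^0\|\le C\|M_\gamma(P-P^0)M_\gamma^\top\|$.

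The first derivative bound gives $\|(M_\gamma-M_0)x\|\le C\|x\|_\infty\|\gamma-\gamma^0\|$. Apply this to the $S$ columns and the $S$ rows of $P^0$, whose entries are at most $\kappa^2/S^2$. The result is $\|M_\gamma P^0M_\gamma^\top-M_0P^0M_0^\top\|\le CS^{-3/2}\|\gamma-\gamma^0\|$, which proves \eqref{eq:inv2}. Finally, \eqref{eq:inv3} follows from the identity $\diag(\nu)(Q-Q^0)=P-P^0-\diag(\nu-\nu^0)Q^0$.
\end{proof}

For a function $f$ of $(X_t,X_{t+1},Y_t,Y_{t+1})$, let $T(f)$ be its average over $t=1,\dots,n-1$. From now on $\nu$ is the random vector with entries $\nu_a=T(1\{X_t=a\})$. The next lemma is the exponential martingale argument of \cite{Freedman}; it needs no mixing.

\begin{lemma}\label{lem:mart}
Let $f$ take values in $\RR^D$, and let $x,\tau>0$ with $\tau\|f\|\le1$. Write $E_a$ for expectation under $\theta$ given $X_t=a$. With $\PP_\theta$-probability at least $1-2\cdot5^De^{-x}$,
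\[
\Big\|T(f)-\sum_a\nu_aE_af\Big\|\le2\tau\sup_{\|v\|=1}\sum_a\nu_aE_a\langle v,f\rangle^2+\frac{4x}{(n-1)\tau}.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $v$, and let $f_t$ be the value of $\langle v,f\rangle$ at time $t$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the variable
\[
\exp\{\tau f_t-\tau E_{X_t}\langle v,f\rangle-\tau^2E_{X_t}\langle v,f\rangle^2\}
\]
has conditional mean at most one given $(X_1^t,Y_1^{t-1})$. The products of these variables over odd $t$ and over even $t$ thus have means at most one. Both products are at most $e^x$ outside an event of probability $2e^{-x}$. Add their logarithms, and take a union bound over a $1/2$-net of the unit sphere with at most $5^D$ points.
\end{proof}

\noindent\emph{Step 1: Define the test.}
Take $s$ and $\psi$ from Lemma \ref{lem:inverse}, and take $\nu^0=\pi$. Let $T_1=T(\psi(Y_t))$, $T_2=T(\psi(Y_t)\psi(Y_{t+1})^\top)$, and
\[
\mathcal T=\sqrt S\,\|T_1-M_0\pi\|+S\,\|T_2-M_0P^0M_0^\top\|.
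\]
For $\chi\in\mathcal C_s$ put $f_\chi=\log(1+c_s\chi/2)$. Then $|f_\chi|\le|\chi|$. Also $F_0f_\chi\ge c_s^2/(4S)$, because $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. For a small constant $\eta$, the test rejects if
\[
\mathcal T>\eta\epsilon\qquad\text{or}\qquad\min_{\chi\in\mathcal C_s}T(f_\chi(Y_t))<c_s^2/(8S).
\]

Suppose that $\max_a\|\gamma_a-\gamma_a^0\|\le s$. Let $u>0$ and $x=\eta^2n\Psi(u)$. Apply Lemma \ref{lem:mart} to $T_1$ with $\tau_1=\sqrt{Sx/n}\le\eta$, and to $T_2$ with $\tau_2=\min(\eta,S\sqrt{x/n})$. By \eqref{eq:frame} and its tensor square, the two suprema in that lemma are at most
\[
C\max_a\nu_a\le C(S^{-1}+\|\nu-\pi\|)\quad\text{and}\quad C\max_{a,b}P_{ab}\le C(S^{-2}+\|P-P^0\|).
\]
Moreover $\sqrt{x/n}\le\eta\min(u,S^{-1/2})$ and $Sx/n\le\eta^2u$. So, with $\PP_\theta$-probability at least $1-e^{CS^2-x}$,
\begin{equation}\label{eq:noise}
\begin{aligned}
\sqrt S\,\|T_1-M_\gamma\nu\|&\le C\eta\{\sqrt S\,\|\nu-\pi\|+\min(u,S^{-1/2})\},\\
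S\,\|T_2-M_\gamma PM_\gamma^\top\|&\le C\eta\{S\|P-P^0\|+u\}.
\end{aligned}
\end{equation}
The constants here do not depend on $\eta$.

\medskip\noindent\emph{Step 2: Bound the type II error.}
Let $u=\|\theta-\theta_0\|\ge\epsilon$, and first suppose that $\max_a\|\gamma_a-\gamma_a^0\|\le s$. Assume that the test accepts and that \eqref{eq:noise} holds. Then $\mathcal T\le\eta\min(u,S^{-1/2})$. For small $\eta$, \eqref{eq:inv1} gives
\[
\sqrt S\,\|\nu-\pi\|+S^{-1/2}\|\gamma-\gamma^0\|\le C\eta\min(u,S^{-1/2}).
\]
In particular $\min_a\nu_a\ge1/(2\kappa S)$. Next \eqref{eq:inv2} gives $S\|P-P^0\|\le C\eta u$, and \eqref{eq:inv3} gives $u\le C\eta u$. We fix $\eta$ so small that this is impossible. The probability of acceptance is then at most $e^{CS^2-x}$. Since $x\ge\eta^2n\epsilon^2\ge\eta^2C_0^2S^2$, this is at most $e^{-x/2}$ for large $C_0$.

Now suppose that $\max_a\|\gamma_a-\gamma_a^0\|>s$. If each $\gamma_a^0$ had some $\gamma_b$ at distance less than $s$, this matching would be the unique optimal labelling, contrary to $\theta\in\Theta$. Hence \ref{a4} provides $\chi$ with $\max_bG_{\gamma_b}\chi\le0$. Conditioning on the hidden chain shows that $\EE_\theta e^{(n-1)T(f_\chi)}\le1$. By Markov's inequality, the test accepts with probability at most $e^{-(n-1)c_s^2/(8S)}$. This suffices because $\Psi\le1/S$.

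\medskip\noindent\emph{Step 3: Bound the type I error.}
Take $\theta=\theta_0$ and $u=\eta'\epsilon$ for a small constant $\eta'$, so that $x=\eta^2nu^2$. For large $C_0$ we have $x\ge1$ and $n\ge S$. Apply Lemma \ref{lem:mart} with $\tau_1$ to the vector $(1\{X_{t+1}=b\})_b$. Its average is within $C/n$ of $\nu$, and the supremum in the lemma is at most $\kappa/S$. Viewing $\nu$ and $\pi$ as row vectors, we obtain $\|\nu-\nu Q^0\|\le C\eta u/\sqrt S$. Now
\[
\nu-\pi=\sum_{j\ge0}(\nu-\nu Q^0)\{(Q^0)^j-\mathbf 1\pi\}.
\]
For $j\ge1$ the matrix in braces has entries $O(\beta^j/S)$, and so has operator norm $O(\beta^j)$. Therefore
\[
S\|P-P^0\|\le\kappa\sqrt S\,\|\nu-\pi\|\le C\eta u.
\]
Together with \eqref{eq:noise} and \eqref{eq:frame}, this gives $\mathcal T\le C\eta\eta'\epsilon$.

Since $\sum_aG_{\gamma_a^0}f_\chi^2\le\kappa$, one more application of Lemma \ref{lem:mart} with $\tau_1$ gives $|T(f_\chi)-F_0f_\chi|\le C\eta u/\sqrt S\le C\eta'/S$ for every $\chi\in\mathcal C_s$. For small $\eta'$ the test therefore accepts. The exceptional events have total probability at most $e^{CS^2-x}$, which is at most $e^{-x/2}$ for large $C_0$. \hfill$\square$

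\subsection*{Proof of Corollary \ref{cor:rate}}

We begin with a lemma that is also used for the two remaining theorems. Put $h=\sqrt n(\theta-\theta_0)$ and $\ell(h)=l_n(\theta)$. Formula \eqref{eq:lik} makes sense even if the rows of $Q$ do not sum to one. It thus defines $\ell$ on the ball
\[
\mathcal U=\{h\in\RR^{S^2+Sp}:\|h\|\le r_*\sqrt m\},\qquad r_*=\min\{r,1/(2\kappa)\}.
\]
On $\mathcal U$ we have $\gamma_a\in B_a$ and $(2\kappa)^{-1}\le Sq_{ab}\le2\kappa$. The tensors $D^k\ell$ are taken in $\RR^{S^2+Sp}$, while $\nabla$ denotes the gradient along $V$. Let $J(h)$ be the restriction of the form $-D^2\ell(h)$ to $V$. By \ref{a2}, the likelihood and its first two derivatives are dominated by a multiple of the integrable function $\prod_tW(y_t)g_+(y_t)$. We may therefore differentiate under the integral, and $\EE_0J(0)=I_n=\EE_0\{\nabla\ell(0)\nabla\ell(0)^\top\}$.

\begin{lemma}\label{lem:local}
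There is a constant $\lambda>0$ such that $\lambda\,\Id\preceq I_n\preceq C\,\Id$, and $\EE_0\|J(0)-I_n\|^2\le C\delta^2$. With $\PP_0$-probability at least $1-C\delta^2$, the following hold for all $h\in\mathcal U$, all $k\in\{2,3,4\}$, and all vectors in $\RR^{S^2+Sp}$:
\begin{align}
|D^k\ell(h)[x^{(1)},\dots,x^{(k-2)},z,z']|&\le Cm^{1-k/2}\,\|z\|\,\|z'\|\prod_l\|x^{(l)}\|_\infty,\label{eq:d1}\\
\|D^k\ell(h)[x,\dots,x,\cdot\,]\|^2&\le Cm^{2-k}\sum_ix_i^{2k-2},\label{eq:d2}\\
\|D^3\ell(h)[x,\cdot\,,\cdot\,]\|&\le Cm^{-1/2}\|x\|.\label{eq:d3}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: Bound the row sums of the derivatives.}
Write $h_i=\sqrt{N_i}\,v_i$, and let $\partial$ denote differentiation in $v$. The coordinates are of two kinds.
\begin{itemize}
\item If $i$ is a transition $(a,b)$, put $N_i=m$, so that $v_i=S(q_{ab}-q_{ab}^0)$. Put $\xi_i(t)=w_a(Y_{t-1})w_b(Y_t)$ for $t\ge2$, and $\xi_i(1)=0$.
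\item If $i$ is a coordinate of $\gamma_a$, put $N_i=mS$, so that $v_i$ is that coordinate of $\gamma_a-\gamma_a^0$. Put $\xi_i(t)=w_a(Y_t)$.
\end{itemize}
Let $L_t=\log q_{X_{t-1}X_t}+\log g_{\gamma_{X_t}}(Y_t)$, where the first term is omitted for $t=1$. Differentiating \eqref{eq:lik} gives
\begin{equation}\label{eq:cum}
\partial_{i_1}\cdots\partial_{i_k}\ell=\sum_{\{A_1,\dots,A_j\}}\ \sum_{t_1,\dots,t_j}\cum\big(\partial_{A_1}L_{t_1},\dots,\partial_{A_j}L_{t_j}\mid Y_1^n\big).
\end{equation}
The first sum is over partitions of $\{1,\dots,k\}$, numbered so that $1\in A_1$, and $\partial_A=\prod_{l\in A}\partial_{i_l}$. The conditional law is the one proportional to the summands in \eqref{eq:lik}. It satisfies Lemma \ref{lem:mix} with $\rho_t(a)=g_{\gamma_a}(Y_t)/\sum_bg_{\gamma_b}(Y_t)$, and we have $\rho_t(a)H_a(Y_t)^4\le w_a(Y_t)$.

The sum of $|\partial_AL_t|$ over all its indices is at most $CH_{X_t}(Y_t)$. If one index is fixed at $i$, this sum vanishes unless the chain uses the corresponding transition or state at time $t$. Hence, by Lemma \ref{lem:mix}(c), the absolute values of a cumulant in \eqref{eq:cum}, summed over $i_2,\dots,i_k$ with $i_1=i$, total at most
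\[
C\beta^{\max_lt_l-\min_lt_l}\,\xi_i(t_1)\prod_{l=2}^jW(Y_{t_l}).
\]
Bound the product by $\sum_{l=1}^jW(Y_{t_l})^3$ and sum over the times. After increasing $\beta$ we obtain, on all of $\mathcal U$,
\begin{equation}\label{eq:rows}
\sum_{i_2,\dots,i_k}|\partial_i\partial_{i_2}\cdots\partial_{i_k}\ell|\le CR_i,\qquad R_i=\sum_{t,t'}\beta^{|t-t'|}\xi_i(t)W(Y_{t'})^3 .
\end{equation}
By \eqref{eq:product} and \ref{a2}, $\EE_0R_i\le CN_i$.

\medskip\noindent\emph{Step 2: Prove concentration.}
Suppose that a function $F$ on $\mathcal Y^n$, with values in a Euclidean space, satisfies
\begin{equation}\label{eq:sens}
\|F(y)-F(y')\|\le C\sum_t\beta^{|t-t_0|}\{W(y_t)^5+W(y_t')^5\}
\end{equation}
whenever $y$ and $y'$ differ only at one time $t_0$. We claim that $\EE_0\|F-\EE_0F\|^2\le Cn$.

By \ref{a1}, we can write $X_t=\Phi_t(X_{t-1})$ with independent random maps $\Phi_t$, each of which is constant with probability at least $1/\kappa$. The map $\Phi_1$ is always constant. Write $Y_t=Y_{t,X_t}$ with independent $Y_{t,a}\sim G_{\gamma_a^0}$. Resample $(\Phi_{t_0},(Y_{t_0,a})_a)$, and call the new observations $Y'$. They differ from $Y$ only at times $t_0,\dots,t_0+L-1$, where $\PP(L>j)\le(1-1/\kappa)^j$. Changing these observations one at a time gives
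\[
\|F(Y)-F(Y')\|\le C\sum_{j\ge0}1\{L>j\}\sum_t\beta^{|t-t_0-j|}\{W(Y_t)^5+W(Y_t')^5\}.
\]
Since $\EE_0W(Y_t)^{20}\le C$, the inequalities of Minkowski and H\"older bound the $L^2$ norm of the right side by $C$. The Efron--Stein inequality proves the claim.

The vector $R=(R_i)$ satisfies \eqref{eq:sens}. Indeed, only terms with $t_0\in\{t-1,t,t'\}$ change, and $\sum_i\xi_i(t)\le CW(y_{t-1})W(y_t)$, where $W(y_0)=1$.

The matrix $(\partial_i\partial_j\ell(0))$ also satisfies \eqref{eq:sens}. The conditional laws of the chain given $y$ and given $y'$ have a density ratio that depends only on $X_{t_0}$. By the Markov property and Lemma \ref{lem:mix}(b), conditioning on $(X_t:|t-t_0|\ge g)$ changes the law of $X_{t_0}$ by a factor $e^{O(\beta^g)}$. So the two laws of $(X_t:|t-t_0|\ge g)$ have ratio $e^{O(\beta^g)}$. Now consider a term of \eqref{eq:cum} with $k=2$ and times $t,t'$, taking $t'=t$ for a term with one block. The sum of the absolute values of its entries is at most $C\beta^{|t-t'|}W(y_t)W(y_{t'})$, and likewise for $y'$. If $g=\min(|t-t_0|,|t'-t_0|)\ge2$, the term changes by at most $C\beta^gW(y_t)W(y_{t'})$ in the same norm. Since $3\max(|t-t'|,g)\ge|t-t_0|+|t'-t_0|$, summing over $t,t'$ proves \eqref{eq:sens}.

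As $N_i\ge m$ and $n/m^2=\delta^2$, the claim yields
\[
\EE_0\|J(0)-I_n\|^2\le C\delta^2,\qquad\PP_0(\|R-\EE_0R\|>m)\le C\delta^2 .
\]

\medskip\noindent\emph{Step 3: Derive the tensor bounds.}
On the event $\|R-\EE_0R\|\le m$, the symmetric tensor $A=\partial^k\ell(h)$ has $i$th absolute row sum at most $CN_i$. Put $\bar x_i=x_i/\sqrt{N_i}$, and use the same notation for the other vectors. The Cauchy--Schwarz inequality gives $\sum|A_{i_1\dots i_k}\bar z_{i_1}\bar z'_{i_2}|\le C\|z\|\|z'\|$. This proves \eqref{eq:d1}, since $\|\bar x\|_\infty\le m^{-1/2}\|x\|_\infty$. Next, the Cauchy--Schwarz and arithmetic--geometric mean inequalities give
\[
\sum_i\frac1{N_i}\Big(\sum_{i_2,\dots,i_k}A_{ii_2\dots i_k}\bar x_{i_2}\cdots\bar x_{i_k}\Big)^2
\le C\sum_{i,i_2,\dots,i_k}|A_{ii_2\dots i_k}|\,\bar x_{i_2}^2\cdots\bar x_{i_k}^2
\le C\sum_iN_i\bar x_i^{2k-2},
\]
which proves \eqref{eq:d2}. For $k=3$ we have $\sum_i|A_{ijl}|\le CN_j$, so
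\[
\sum_{j,l}\frac1{N_jN_l}\Big(\sum_iA_{ijl}\bar x_i\Big)^2\le\frac Cm\sum_{i,j,l}|A_{ijl}|\bar x_i^2\le\frac Cm\|x\|^2 .
\]
This is \eqref{eq:d3}. The proof of \eqref{eq:d1}, applied to $\EE_0\partial^2\ell(0)$, gives $I_n\preceq C\,\Id$.

\medskip\noindent\emph{Step 4: Bound the information from below.}
Let $\mathbf T=(\sqrt S\,T_1,\,S\,T_2)$ and $\nu_\theta=\EE_\theta\nu$. Then
\[
\EE_\theta\mathbf T=\big(\sqrt S\,M_\gamma\nu_\theta,\;S\,M_\gamma\diag(\nu_\theta)QM_\gamma^\top\big).
\]
Lemma \ref{lem:inverse} with $\nu^0=\nu_{\theta_0}$ gives $\|\EE_\theta\mathbf T-\EE_0\mathbf T\|\ge c\|\theta-\theta_0\|$ for $\theta$ near $\theta_0$. By \eqref{eq:var} and \eqref{eq:frame}, $\Cov_0\mathbf T\preceq Cn^{-1}\Id$. Differentiating along a unit vector $x\in V$, we find
\[
c\le\|\Cov_0(\mathbf T,\langle x,\nabla l_n(\theta_0)\rangle)\|\le C\langle x,I_nx\rangle^{1/2}.\qedhere
\]
\end{proof}

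We now prove the corollary. Here and in the next proof we may assume that $\delta$ is smaller than any fixed constant, since otherwise the bounds on the posterior are trivial. In particular $m=S^2/\delta^2$ is large.

\medskip\noindent\emph{Step 1: Show that the posterior is locally log-concave.}
For a small constant $r_0\le r_*$, put $\BB=\{h\in V:\|h\|\le r_0\sqrt m\}$. Let $\cE$ be the event on which \eqref{eq:d1}--\eqref{eq:d3} hold and
\[
\|J(0)-I_n\|\le\lambda/4,\qquad\|\nabla\ell(0)\|\le\lambda r_0\sqrt m/8 .
\]
Since $\EE_0\|\nabla\ell(0)\|^2=\operatorname{tr}I_n\le CS^2$, Lemma \ref{lem:local} gives $\PP_0(\cE^c)\le C\delta^2$. By \eqref{eq:d1}, we can choose $r_0$ so that on $\cE$
\begin{equation}\label{eq:concave}
(\lambda/2)\,\Id\preceq J(h)\preceq C\,\Id\qquad(h\in\BB).
\end{equation}
Let $\hat h=\sqrt n(\hat\theta_n-\theta_0)$ be the maximizer of $\ell$ on $\BB$. On $\cE$, the inequality $\ell(\hat h)\ge\ell(0)$ and \eqref{eq:concave} give $\|\hat h\|\le4\|\nabla\ell(0)\|/\lambda$. Hence
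\begin{equation}\label{eq:mode}
\|\hat h\|\le r_0\sqrt m/2\ \text{ and }\ \nabla\ell(\hat h)=0\ \text{ on }\cE,\qquad\EE_0(\|\hat h\|^21_\cE)\le CS^2 .
\end{equation}

Let $\varpi$ be the prior density of $h$ on $V$ before relabelling. After relabelling, the density is $S!\,\varpi$ on $\sqrt n(\Theta-\theta_0)$. This set contains $\BB$, and the factor $S!$ cancels from the posterior. By \ref{a5},
\begin{equation}\label{eq:prior}
\|\nabla\log\varpi\|\le C\delta,\qquad\|D^2\log\varpi\|_{\mathrm{op}}\le C/m\qquad\text{on }\BB .
\end{equation}
From now on $\Pi$ denotes the posterior of $h$, and a subscript $\BB$ denotes conditioning on $\BB$. On $\cE$, the log density $U$ of $\Pi_\BB$ satisfies $D^2U\preceq-(\lambda/4)\,\Id$.

\medskip\noindent\emph{Step 2: Bound the posterior mass outside $\BB$.}
On $\cE$, the ball of radius $\sqrt d$ around $\hat h$ lies in $\BB$ and has volume at least one. So \eqref{eq:concave}--\eqref{eq:prior} give
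\begin{equation}\label{eq:evidence}
\int_\BB e^{\ell(h)-\ell(0)}\frac{\varpi(h)}{\varpi(0)}\,dh\ge e^{-CS^2}.
\end{equation}
Take the test of Theorem \ref{thm:test} with $\epsilon=r_0/S$. For $h\notin\BB$ we have $n\Psi(\|h\|/\sqrt n)\ge\min(r_0\sqrt m\,\|h\|,\,n/S)$. Also $\|h\|_1\le C\delta\sqrt m\,\|h\|$. For small $\delta$ it follows that
\begin{equation}\label{eq:tail}
\EE_\theta(1-\phi_n)\le e^{-cm-\|h\|_1}+e^{-Kn/S}.
\end{equation}

We claim that $\int e^{-\|h\|_1}\varpi(h)/\varpi(0)\,dh\le e^{CS^2}$. This integral factors over the rows of $Q$ and the emission parameters. In a row, coordinate $(a,b)$ contributes the factor
\[
e^{-|h_{ab}|}(1+h_{ab}/\tau)^{\alpha-1}1\{h_{ab}>-\tau\},\qquad\tau=\sqrt n\,q_{ab}^0\ge1.
\]
This factor has integral at most $C$, and it is bounded by $C$ for $h_{ab}\ge0$. Some coordinate of the row is nonnegative. Parametrizing the row by the other coordinates, with Jacobian $\sqrt S$, bounds its contribution by $S^{3/2}C^S$. For an emission parameter we split the integral at the boundary of $B_a$. Its contribution is at most $C+e^{\kappa S}(n/S)^{p/2}e^{-r\sqrt{n/S}}\le C$, because $\sqrt{n/S}=S^{3/2}/\delta$. This proves the claim.

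Assumptions \ref{a1} and \ref{a5} give $\varpi(0)\ge e^{-CS^2\log n}$. Since $n/S=S^2n^{1/4}\delta^{-3/2}$, we get $e^{-Kn/S}/\varpi(0)\le e^{-cm}$. Combining these bounds with \eqref{eq:evidence}, \eqref{eq:tail} and Fubini's theorem gives
\begin{equation}\label{eq:outside}
\EE_0\Pi(\BB^c)\le\PP_0(\cE^c)+\EE_0\phi_n+e^{CS^2-cm}\le C\delta^2 .
\end{equation}

\medskip\noindent\emph{Step 3: Bound the second moment inside $\BB$.}
Work on $\cE$. The vector field $he^{U(h)}$ points outward on the boundary of $\BB$. The divergence theorem and strong concavity therefore give
\[
d\ge-E_{\Pi_\BB}\langle h,\nabla U(h)\rangle\ge E_{\Pi_\BB}\{(\lambda/4)\|h\|^2-\|\nabla U(0)\|\,\|h\|\}.
\]
Hence $\EE_0(1_\cE E_{\Pi_\BB}\|h\|^2)\le C(d+\EE_0\|\nabla U(0)\|^2)\le CS^2$. Markov's inequality and \eqref{eq:outside} complete the proof. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:bvm}}

The bounds on $I_n$ are part of Lemma \ref{lem:local}. Work on $\cE$. Let $\hat\cN=\cN(\hat h,J(\hat h)^{-1})$ on $V$, and write $x=h-\hat h$. Under $\hat\cN$, each coordinate $x_i$ is a centered normal variable with variance at most $2/\lambda$. With \eqref{eq:mode}, this gives
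\begin{equation}\label{eq:gmom}
E_{\hat\cN}\sum_i(x_i^2+x_i^4+x_i^6)\le CS^2,\qquad\hat\cN(\BB^c)\le Cm^{-2}E_{\hat\cN}\|x\|^4\le C\delta^4 .
\end{equation}
Let $F=\log(d\Pi_\BB/d\hat\cN_\BB)$. Then $\nabla F(h)=\nabla\ell(h)+J(\hat h)x+\nabla\log\varpi(h)$. Taylor's formula at $\hat h$, \eqref{eq:d2} with $k=3$, and \eqref{eq:prior} give
\[
\|\nabla F(h)\|^2\le Cm^{-1}\sum_ix_i^4+C\delta^2\qquad(h\in\BB).
\]
Theorem \ref{thm:facts}(a), applied to $\Pi_\BB$, now yields
\begin{equation}\label{eq:KL}
\KL(\hat\cN_\BB\mid\Pi_\BB)\le C\delta^2 .
\end{equation}
By Pinsker's inequality and \eqref{eq:gmom},
\begin{equation}\label{eq:laplace}
\|\Pi-\hat\cN\|_\TV\le C\delta+\Pi(\BB^c).
\end{equation}

For $0\le u\le1$, \eqref{eq:d3} gives $\|J(u\hat h)-I_n\|\le D_n$, where $D_n=\|J(0)-I_n\|+C\|\hat h\|/\sqrt m$. Lemma \ref{lem:local} and \eqref{eq:mode} give $\EE_0(D_n^21_\cE)\le C\delta^2$. By Theorem \ref{thm:facts}(c), replacing $J(\hat h)$ by $I_n$ changes $\hat\cN$ by at most $CD_n$ in total variation. Taking expectations and using \eqref{eq:outside} proves \eqref{eq:bvm}.

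Finally, $\nabla\ell(0)=\int_0^1J(u\hat h)\hat h\,du$ on $\cE$, so $\|I_n^{-1}\nabla\ell(0)-\hat h\|\le CD_n\|\hat h\|$. The expectation of this bound over $\cE$ is at most $CS\delta$. Theorem \ref{thm:facts}(c) gives the last assertion. \hfill$\square$

\subsection*{Proof of Theorem \ref{thm:lower}}

\noindent\emph{Step 1: Show that the third derivative is large.}
For a transition $i=(a,b)$, let $Z_{i,t}=1\{X_{t-1}=a,X_t=b\}$ and $Z_i=\sum_{t\ge2}Z_{i,t}$. Multiplying $q_i^0$ by $1+u$ changes $l_n$ by $\log\EE_0\{(1+u)^{Z_i}\mid Y_1^n\}$. If $e_i$ is the $i$th coordinate vector, then
\begin{equation}\label{eq:factorial}
(\sqrt n\,q_i^0)^3D^3\ell(0)[e_i,e_i,e_i]=k_3-3k_2+2k_1,
\end{equation}
where $k_j$ is the $j$th conditional cumulant of $Z_i$. Expand these cumulants as sums over times. The terms in which every time equals $t$ add up to $2p_{i,t}^3$, where $p_{i,t}=\EE_0(Z_{i,t}\mid Y_1^n)$.

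Put $\rho_a=g_{\gamma_a^0}/g_+$, so that $\bar G\rho_a=1/S$. Consider any other term, with smallest time $t$ and largest time $t'>t$. Each product in Lemma \ref{lem:mix}(c) is the probability of an event for independent copies drawn from $P^*$. That event prescribes the states $a,b,b$ at the distinct times $t-1,t,t'$ in the relevant copies. So the term is at most
\[
C\beta^{t'-t}\rho_a(Y_{t-1})\rho_b(Y_t)\rho_b(Y_{t'})
\]
in absolute value. By \eqref{eq:product}, these bounds, summed over all times and all $S^2$ transitions, have expectation at most $Cn/S$.

Let $f=\sum_a\rho_a^3\in[0,1]$. Lemma \ref{lem:mix}(a) gives $\sum_ip_{i,t}^3\ge cf(Y_{t-1})f(Y_t)$. Assumption \ref{a3}, with a single nonzero coefficient, gives $\bar G\rho_a^2\ge1/(\kappa S)$. Since $\sum_a\rho_a=1$, we have $f\ge(\sum_a\rho_a^2)^2$, and hence $\bar Gf\ge\kappa^{-2}$. By \eqref{eq:product} and \eqref{eq:var}, the sum $\sum_tf(Y_{t-1})f(Y_t)$ has mean at least $cn$ and variance at most $Cn$.

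It follows that, with probability at least $1-C/S$, the sum of \eqref{eq:factorial} over all transitions is at least $cn$. As $\sqrt n\,q_i^0\le\kappa\sqrt m$, on this event
\begin{equation}\label{eq:skew0}
\sum_{i=(a,b)}|D^3\ell(0)[e_i,e_i,e_i]|\ge cS^2/\sqrt m .
\end{equation}

Take $S_0$ large and $\delta_0$ small. By \eqref{eq:mode} and \eqref{eq:outside}, there is an event $\cE'\subseteq\cE$ of probability at least $1/2$ on which \eqref{eq:skew0} holds, $\|\hat h\|\le CS$, and $\Pi(\BB^c)\le C\delta^2$. We work on $\cE'$ from now on.

Let $\bar e_i$ be the orthogonal projection of $e_i$ onto $V$. For a transition $i$ we have $\|\bar e_i-e_i\|_\infty=1/S$. So \eqref{eq:d1} with $k=3$ and $k=4$ gives
\[
|D^3\ell(\hat h)[\bar e_i,\bar e_i,\bar e_i]-D^3\ell(0)[e_i,e_i,e_i]|\le Cm^{-1/2}(S^{-1}+\delta).
\]
Let $A$ be the restriction of $D^3\ell(\hat h)$ to $V$. Then $\|A\|^2=\sum_{i,j,l}A[\bar e_i,\bar e_j,\bar e_l]^2$. For large $S_0$ and small $\delta_0$, the Cauchy--Schwarz inequality and \eqref{eq:skew0} give
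\begin{equation}\label{eq:skew}
\|A\|\ge\frac1S\sum_{i=(a,b)}|A[\bar e_i,\bar e_i,\bar e_i]|\ge c\delta .
\end{equation}

\medskip\noindent\emph{Step 2: Expand the posterior density.}
Keep $\hat\cN$, $x$ and $F$ from the previous proof. Define
\[
f_3(x)=\tfrac16A[x,x,x]+\langle\nabla\log\varpi(\hat h),x\rangle+a_0,
\]
where $a_0$ is chosen so that $E_{\hat\cN_\BB}(F-f_3)=0$. By \eqref{eq:d2} with $k=4$ and \eqref{eq:prior},
\[
\|\nabla(F-f_3)\|^2\le Cm^{-2}\sum_i(x_i^6+x_i^2)\qquad\text{on }\BB.
\]
The variance inequality in Theorem \ref{thm:facts}(a) and \eqref{eq:gmom} give $E_{\hat\cN_\BB}|F-f_3|\le CS/m\le C\delta^2$. Since $e^F-1-F\ge0$, we also have
\begin{equation}\label{eq:linearize}
E_{\hat\cN_\BB}|e^F-1-F|=-E_{\hat\cN_\BB}F=\KL(\hat\cN_\BB\mid\Pi_\BB)\le C\delta^2 .
\end{equation}

The odd polynomial $f_3-a_0$ has $L^2(\hat\cN)$ norm at most $C\delta$, by Theorem \ref{thm:facts}(a), \eqref{eq:d2} and \eqref{eq:prior}. With \eqref{eq:linearize}, this gives $|a_0|\le C$. Hence $E_{\hat\cN}(|1+f_3|1_{\BB^c})\le C\hat\cN(\BB^c)^{1/2}\le C\delta^2$. Together with $\Pi(\BB^c)\le C\delta^2$, these bounds yield
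\begin{equation}\label{eq:expansion}
E_{\hat\cN}\Big|\frac{d\Pi}{d\hat\cN}-1-f_3\Big|\le C\delta^2 .
\end{equation}

\medskip\noindent\emph{Step 3: Compare with an arbitrary normal law.}
Let $\cN$ be normal. We may assume that $\|\Pi-\cN\|_\TV\le\delta$. Then $\|\hat\cN-\cN\|_\TV\le C\delta$ by \eqref{eq:laplace}. So $\cN$ is a nondegenerate normal law on $V$, and $f_2=\log(d\cN/d\hat\cN)$ is a polynomial of degree at most two. The identity in \eqref{eq:linearize} and Theorem \ref{thm:facts}(c) give
\[
E_{\hat\cN}|e^{f_2}-1-f_2|=\KL(\hat\cN\mid\cN)\le C\delta^2.
\]
By \eqref{eq:expansion} and Theorem \ref{thm:facts}(b),
\[
2\|\Pi-\cN\|_\TV\ge E_{\hat\cN}|f_3-f_2|-C\delta^2\ge c\|f_3-f_2\|_{L^2(\hat\cN)}-C\delta^2 .
\]
The projection of $f_3-f_2$ onto the Hermite polynomials of degree three does not depend on $f_2$. Its squared norm is $\|\tilde A\|^2/6$, where $\tilde A$ is obtained by applying $J(\hat h)^{-1/2}$ to each argument of $A$. By \eqref{eq:concave} and \eqref{eq:skew}, $\|\tilde A\|\ge c\delta$. For small $\delta_0$ we conclude that, on $\cE'$, $\|\Pi-\cN\|_\TV\ge c\delta$ for every $\cN$. Since $\PP_0(\cE')\ge1/2$, the theorem follows. \hfill$\square$

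\subsection*{Proof of Proposition \ref{prop:gauss}}

In this proof $\kappa$ is the constant in \ref{a1}, and the other constants depend only on $p$, $\zeta$ and $\kappa$. Take $r=\min(1,\zeta/3)$, and let $\varphi$ be the standard normal density. Put $t_a=\|y-\gamma_a^0\|$ and $t=\min_at_a$. The separation of the means implies that $\sum_ae^{-t_a}\le C$ and $g_+\le Ce^{-t^2/4}$. Since $t_a^2-t^2\ge(t_a-t)^2$,
\[
w_a\le C(1+t_a)^4\exp\{-(t_a^2-t^2)/2+r(t_a+t)\}\le Ce^{Ct-t_a}.
\]
Hence $W\le Ce^{Ct}$ and $w_aW^{20}g_+\le Ce^{-t_a}$. This proves \ref{a2}.

For \ref{a3} we use a Fourier argument in the spirit of Ingham \cite{Ingham}. Put $E=\sum_a(x_a^2+\|v_a\|^2)$. For a function $k$, put
\[
F_k(y)=\sum_a\{x_ak(y-\gamma_a^0)-v_a^\top\nabla k(y-\gamma_a^0)\}.
\]
Choose $k$ nonzero, smooth, radial, and supported in the ball of radius $\zeta/3$. The summands then have disjoint supports, so $\int F_k^2\ge cE$ and $\int\|\nabla F_k\|^2\le CE$. By Plancherel's theorem, at least half of the integral of $|\widehat{F_k}|^2$ comes from a ball of constant radius. On that ball $|\hat k|\le C\hat\varphi$, and hence $|\widehat{F_k}|\le C|\widehat{F_\varphi}|$. Thus $\int F_\varphi^2\ge cE$. Since $g_+\le C$, this proves \ref{a3}.

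For \ref{a4}, fix $s$. Let $k$ now be a real Schwartz function with $k(0)=1$ and compactly supported Fourier transform. Put
\[
u(z)=(1-\|z\|^2/s^2)\,k(\Omega z)^2.
\]
Then $u(0)=1$, and $u(z)\le0$ for $\|z\|\ge s$. If $\Omega$ is large in terms of $s,p,\zeta,\kappa$, then $\sum_{b\ne a}|u(\gamma_b^0-\gamma_a^0)|\le1/(2\kappa^2)$ for every $a$. The transform $\hat u$ is smooth and compactly supported, so $u=\varphi*\chi$ for a real Schwartz function $\chi$. Let $\mathcal C_s$ consist of the $S$ functions $\chi_a=\eta\chi(\cdot-\gamma_a^0)$. Then $G_z\chi_a=\eta u(z-\gamma_a^0)$, which is nonpositive when $\|z-\gamma_a^0\|\ge s$. Moreover
\[
F_0\chi_a\ge\frac{\eta}{2\kappa S},\qquad F_0\chi_a^2\le\frac{C\eta^2}S\int\chi^2 .
\]
Choosing $\eta$ small, independently of $S$, proves \ref{a4}. \hfill$\square$

\end{document}
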